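\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{algo}{\textbf{Dynamics}}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
\newtheorem{definition}[theorem]{\textbf{Definition}}
\newtheorem{assumption}[theorem]{\textbf{Assumption}}

\newcommand{\real}{\mathbb{R}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Size-Independent Stability of Open Multi-Agent Systems under Random Churn and Applications to Dynamic Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
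\maketitle

\begin{abstract}
An open multi-agent system (OMAS) is a network whose agents come and go while it runs. General stability criteria for OMAS require either a Lyapunov function shared by all compositions of the network, or a dwell time between events, which a large network cannot provide. We show that neither is needed when events are local and random. Suppose that every composition, taken as a closed system, is incrementally exponentially stable with overshoot $C$ and rate $\gamma$, and that the population does not shrink too fast. Then the OMAS is stable in mean square whenever the churn rate per agent $\rho$ is below a threshold of order $(1-\gamma)^3/C^2$, for fixed locality constants. The threshold and the stability radius do not depend on the number of agents, and the cubic order is optimal. For linear networks with locally determined coefficients and stationary independent replacements, the threshold improves to order $(1-\gamma)^2/C^2$. This order is also optimal, and its price is an overshoot that depends on the dimension. As an application, on undirected graphs with bounded degree and uniformly positive algebraic connectivity, Proportional-Integral Dynamic Consensus tracks the average of constant bounded inputs with root-mean-square error $O(\sqrt\rho)$ for small $\rho$, at any network size.
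\end{abstract}

\section{Introduction}

A multi-agent system consists of agents that update their states by interacting over a graph. It is called \emph{open} when the set of agents changes during operation, as in peer-to-peer networks, power grids and vehicle fleets. Most distributed protocols are designed and certified for closed networks. A basic question is whether such a certificate survives arrivals and departures, which we call \emph{churn}: if every closed composition of a network is stable, how much churn can the open network tolerate?

Two kinds of general answer are available. Franceschelli and Frasca~\cite{FF} introduced a notion of stability for OMAS, based on a distance normalized by the size of the network, and established it when all closed maps are Euclidean contractions. Deplano et al.~\cite{DBFJ} extended this theory to paracontractions, and dissipativity plays a similar role for changing interconnections in~\cite{JB}. These criteria allow events at every step. However, they need a measure of energy common to all compositions, which closed stability does not supply.

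The second approach treats the OMAS as a switched or impulsive system and imposes a dwell time~\cite{Xue,Mir,SFD}. Its stochastic counterpart bounds the switching rate of the whole system~\cite{CL}. Such conditions count events anywhere in the network. If each of $n$ agents leaves independently with probability $\rho$ per step, they force $\rho=O(1/n)$. Large networks under random changes have been analyzed for particular dynamics, such as gossip averaging~\cite{HM} and spreading processes~\cite{OP}. We are not aware of a general result for the regime in which $\rho$ is fixed, $n$ is arbitrary, and there is no common Lyapunov function.

This paper determines the order of the tolerable churn in that regime, and makes three contributions.
\begin{enumerate}
\item Uniform incremental exponential stability of the closed compositions implies mean-square stability of the OMAS, provided that events act locally, the population does not shrink too fast, and $\rho$ is at most of order $(1-\gamma)^3/C^2$ (Theorem~\ref{thm:main}). The dynamics may be nonlinear, and the events may be correlated and may depend on the past states. No constant depends on the number of agents.
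\item For linear networks with locally determined coefficients and stationary independent replacements, mean-square exponential stability holds up to order $(1-\gamma)^2/C^2$, with an overshoot that depends on the dimension (Theorem~\ref{thm:stationary}).
\item Both orders are optimal. Moreover, the quadratic law falls back to the cubic one if stationarity is dropped, if linearity is dropped, or if a dimension-free overshoot is required (Theorems~\ref{thm:cubic} and~\ref{thm:square}).
\end{enumerate}
Unlike the deterministic criteria above, these results require that the agents hit by the next event cannot be predicted. Some condition of this kind is necessary (Section~\ref{sec:predictable}).

As in~\cite{FF}, we illustrate the theory on \emph{dynamic consensus}, where each agent must track the average of all inputs~\cite{Kia}. The proportional protocol studied there is contractive, but it is biased even in a closed network. The Proportional-Integral protocol of Freeman, Yang and Lynch~\cite{FYL} has no bias, but the discrete-time form considered below is not a Euclidean contraction. Our theory covers it, together with the other linear Laplacian protocols that pass the usual eigenvalue test for closed undirected networks~\cite{FM}.

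Our proofs adapt known tools. Theorem~\ref{thm:main} combines the freezing method for slowly varying systems~\cite{Desoer,Coppel} with the averaging step in the hybrid argument of Bennett et al.~\cite{BBBV}. An OMAS is not slowly varying, because one departure can change its update map by a constant in operator norm. The change is nevertheless small in mean square on any state produced \emph{before} the event, and we exploit this by freezing the composition at the final time. Theorem~\ref{thm:stationary} uses the second-moment operator of Markov jump systems~\cite{CFM}, the Efron--Stein decomposition~\cite{OD}, and the degree count of the polynomial method~\cite{Beals}. The examples for the cubic law use Grover's search iteration~\cite{Grover}, which is a real orthogonal map that a clique of agents can execute.

\paragraph*{Structure of the paper} Section~\ref{sec:model} describes the model. Section~\ref{sec:stability} proves the two stability theorems, and Section~\ref{sec:application} applies the first one to dynamic consensus. Section~\ref{sec:examples} gives the examples that show optimality, and Section~\ref{sec:conclusions} concludes.

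\section{Open dynamical systems}\label{sec:model}

At time $k\ge0$ the network is a graph $G_k=(V_k,E_k)$, where $V_k\subset\integer$ is finite and $n_k=|V_k|>0$. Agent $v$ has a state $x_k^v\in\real^m$. We write $X^V$ for the space of functions $\integer\to\real^m$ that vanish outside $V$. The vector $x|_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\one_Vs\in X^V$ takes the value $s$ at every agent of $V$. With this padding by zeros, the Euclidean distance $\|x-y\|$ is the open distance of~\cite{FF}.

The \emph{composition} at time $k$ consists of the agents, edges, parameters and inputs. It defines a \emph{closed map} $F_k:X^{V_k}\to X^{V_k}$, which we extend to other vectors by $F_k(x)=F_k(x|_{V_k})$. Let $A_k\subseteq V_{k+1}$ be the set of arriving agents. It contains $V_{k+1}\setminus V_k$, and it may contain labels of $V_k$ that are taken over by a newcomer, in which case we speak of a \emph{replacement}. The OMAS evolves by
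\begin{equation}\label{eq:omas}
x^v_{k+1}=F_k(x_k)^v,\qquad v\in V_{k+1}\setminus A_k,
\end{equation}
while the agents in $A_k$ are initialized by a join rule.

Each transition comes with a set $S_k\subseteq V_k\cup V_{k+1}$ of \emph{involved} agents. It contains $A_k$ and $V_k\setminus V_{k+1}$, and typically also their neighbors. All these objects may be random. We fix a filtration $(\cF_k)$ such that $V_k,F_k,x_k$ are $\cF_k$-measurable and $A_k,S_k$ are $\cF_{k+1}$-measurable. Assumptions on random objects are meant almost surely.

\begin{definition}[Random churn]\label{def:churn}
The OMAS has \emph{churn rate} $\rho\in[0,1]$ and \emph{shrinking factor} $\beta\in(0,1]$ if, for every $k$,
\begin{enumerate}
\item $\Prob(v\in S_k\mid\cF_k)\le\rho$ for every $v\in V_k$;
\item $\E[\,|A_k|\mid\cF_k]\le\rho n_k$;
\item $n_{k+1}\ge\beta^2n_k$.
\end{enumerate}
\end{definition}

The third condition is taken from~\cite{FF}. No independence or stationarity is assumed, and $n_k$ may be unbounded.

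Our running example is an open version of the protocol of~\cite{FYL}. Let $L_k$ be the Laplacian of $G_k$.

\begin{algo}[Open Proportional-Integral Dynamic Consensus (OPIDC)]
Let $\alpha\in(0,1/2)$ and $\eps\in(0,1/2]$. Agent $v$ has a scalar input $u_k^v$ and a state $x^v_k=(y_k^v,z_k^v)\in\real^2$. If $v\in V_{k+1}\setminus A_k$, then
\begin{align*}
y^v_{k+1}&=y^v_k-\alpha(y^v_k-u^v_k)-\eps(L_ky_k)^v-\eps(L_kz_k)^v,\\
z^v_{k+1}&=z^v_k+\eps(L_ky_k)^v.
\end{align*}
If $v\in A_k$, then $y^v_{k+1}=u^v_{k+1}$ and $z^v_{k+1}=z^w_k$, where the \emph{sponsor} $w\in V_{k+1}\setminus A_k$ is a neighbor of $v$ in $G_{k+1}$.
\end{algo}

This protocol will be studied under the following conditions, which the general theory does not need.

\begin{assumption}[Graphs and inputs]\label{ass:graph}
There are $\lambda,u_{\max},U\ge0$ such that, for every $k$,
\begin{enumerate}
\item $G_k$ is undirected, has degrees at most $\Delta=1/(2\eps)$, and has algebraic connectivity at least $\lambda$;
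\item $S_k$ contains the sponsors and both endpoints of every edge that appears or disappears;
\item $\|u^v_k\|\le u_{\max}$ for $v\in V_k$, and $\|u^v_{k+1}-u^v_k\|\le U$ for $v\in V_k\setminus S_k$.
\end{enumerate}
\end{assumption}

\section{Stability of open multi-agent systems}\label{sec:stability}

We first state what is required of the closed compositions and define open stability. We then formalize the locality of events, and finally prove the two stability theorems.

\subsection{Points of interest and their stability}

Many protocols are insensitive to a common shift of some variables, such as $z$ in the OPIDC. To include them, fix a subspace $\cZ\subseteq\real^m$ and a linear map $M:\cZ\to\cZ$, and define the seminorm
$$|x|_k=\min_{s\in\cZ}\big\|x|_{V_k}-\one_{V_k}s\big\|.$$
We decompose $x_k=\xi_k+\one_{V_k}s_k$, with $s_k\in\cZ$ and $\xi_k$ orthogonal to $\one_{V_k}\cZ$. For systems with a unique equilibrium one takes $\cZ=\{0\}$, so that $\xi_k=x_k$.

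\begin{assumption}[Closed stability]\label{ass:closed}
There are $C\ge1$ and $\gamma\in(0,1)$ such that, for all $k,t\ge0$, $x,y\in X^{V_k}$ and $s\in\cZ$,
$$F_k(x+\one_{V_k}s)=F_k(x)+\one_{V_k}Ms,\qquad |F_k^t(x)-F_k^t(y)|_k\le C\gamma^t|x-y|_k.$$
\end{assumption}

Here $F_k^t$ is the $t$-th iterate of a single closed map, so nothing is assumed about products of different maps. The contractive OMAS of~\cite{FF} correspond to $C=1$ and $\cZ=\{0\}$. Allowing $C>1$ covers maps that contract in composition-dependent norms, as long as these are uniformly equivalent to the Euclidean one.

By Banach's theorem, applied to an iterate of $F_k$ on $X^{V_k}/\one_{V_k}\cZ$, there is a unique $x_k^e\in X^{V_k}$ that is orthogonal to $\one_{V_k}\cZ$ and satisfies $|F_k(x^e_k)-x^e_k|_k=0$. Following~\cite{FF}, we call $\{x_k^e\}$ the \emph{trajectory of points of interest}. Note that $|x_k-x_k^e|_k=\|\xi_k-x_k^e\|$.

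\begin{definition}[Mean-square open stability]
Let
$$a_k=\Big(\E\,\frac{|x_k-x^e_k|_k^2}{n_k}\Big)^{1/2}.$$
The OMAS is \emph{mean-square open stable} with \emph{stability radius} $R$ if there are $c\ge0$ and $\bar\theta\in(0,1)$ such that $a_k\le c\,\bar\theta^ka_0+R$ for all $k$, whenever $a_0<\infty$.
\end{definition}

This implies the $\eps$--$\delta$ property that defines open stability in~\cite{FF}, with $a_k$ in place of the normalized distance.

\subsection{Local events}

The next assumption says that a change of composition acts only through the states of the involved agents, apart from a slow drift of the inputs.

\begin{assumption}[Locality]\label{ass:local}
There are $K>0$ and $b,U\ge0$ such that, for all $j<k$ and $x\in X^{V_j}$, with $S=S_j\cup\dots\cup S_{k-1}$,
\begin{align}
\|F_j(x)\|&\le K\|x\|+b\sqrt{n_j},\label{eq:growth}\\
\big\|(F_k(x)-F_j(x))|_{V_k}\big\|&\le K\|x|_S\|+b\sqrt{|S|}+U(k-j)\sqrt{n_k},\label{eq:local}\\
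\big\|(x_{j+1}-\one_{V_{j+1}}Ms_j)|_{A_j}\big\|&\le K\|\xi_j|_{S_j}\|+b\sqrt{|S_j|}.\label{eq:join}
\end{align}
\end{assumption}

For instance, \eqref{eq:growth} and~\eqref{eq:local} hold with size-independent constants for sums of individual and pairwise terms of uniformly linear growth on graphs of bounded degree, provided that $S_k$ contains the agents of every term that changes. When $\cZ=\{0\}$, condition~\eqref{eq:join} holds if newcomers start from bounded values. The effect of an event on the involved agents need not be small.

Let $\Pi$ be any constant such that $\|x_k^e\|\le\Pi\sqrt{n_k}$ for all $k$. One can always take $\Pi=Cb/(1-\gamma)$, because $\|x^e_k\|\le\sum_{t\ge0}|F_k^{t+1}(0)-F_k^t(0)|_k$.

For a random variable $Y\ge0$ we write $[Y]_k=(\E[Y^2/n_k])^{1/2}$. This quantity satisfies the triangle inequality, and $[Y]_k\le\beta^{-(k-j)}[Y]_j$ for $j\le k$.

\begin{lemma}[Future events meet little of the present state]\label{lem:thin}
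Let the OMAS have churn rate $\rho$ and shrinking factor $\beta$. Let $t=k-j\ge0$ and $S=S_j\cup\dots\cup S_{k-1}$. If $y\in X^{V_j}$ and $\eta\ge0$ are $\cF_j$-measurable, then
$$\big[\|y|_S\|\big]_k\le\beta^{-t}\sqrt{\rho t}\,\big[\|y\|\big]_j,\qquad \big[\eta\sqrt{|S|}\,\big]_k\le\beta^{-t}\sqrt{2\rho t}\,\big[\eta\sqrt{n_j}\,\big]_j.$$
\end{lemma}

\begin{IEEEproof}
An agent $v\in V_j$ stays in the network until it is first involved. Hence $\Prob(v\in S\mid\cF_j)\le\sum_{i=j}^{k-1}\Prob(v\in V_i\cap S_i\mid\cF_j)\le\rho t$. It follows that $\E[\|y|_S\|^2\mid\cF_j]\le\rho t\|y\|^2$, and $n_k\ge\beta^{2t}n_j$ gives the first bound.

Since $S_i\setminus V_i\subseteq A_i$, we have $\E[|S_i|\mid\cF_i]\le2\rho n_i$. Also $n_k\ge\beta^{2t}n_i$ for $j\le i<k$. Therefore
$$\E\,\frac{\eta^2|S|}{n_k}\le\beta^{-2t}\sum_{i=j}^{k-1}\E\,\frac{\eta^2|S_i|}{n_i}\le2\rho t\,\beta^{-2t}\,\E\eta^2,$$
which is the second bound.
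\end{IEEEproof}

\subsection{Stability under general random churn}

\begin{theorem}[Closed stability implies open stability]\label{thm:main}
Consider an OMAS~\eqref{eq:omas} that satisfies Assumptions~\ref{ass:closed} and~\ref{ass:local}, with shrinking factor $\beta>\gamma$ and churn rate
\begin{equation}\label{eq:threshold}
\rho\le\frac{(\beta-\gamma)^3}{900\,C^2K^2}.
\end{equation}
Then the OMAS is mean-square open stable. More precisely, $a_k\le2C\bar\theta^ka_0+R$ for all $k$, where $\bar\theta=\frac12(1+\gamma/\beta)$ and
$$R=\frac{6C\,(K\Pi+\sqrt2\,b)}{(\beta-\gamma)^{3/2}}\sqrt\rho+\frac{6CU}{5(1-\gamma)^2}.$$
\end{theorem}

\begin{IEEEproof}
Fix $k\ge1$, and put $B=K\Pi+\sqrt2\,b$ and $w_t=\beta^{-t}\sqrt{\rho t}$. We regard the whole past as a perturbed trajectory of the single map $F_k$. The proof has four steps.

\textbf{Step 1:} For $0\le j<k$ and $t=k-j$,
\begin{equation}\label{eq:defect}
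\big[\,|\xi_{j+1}-F_k(\xi_j)|_k\big]_k\le5w_t(Ka_j+B)+Ut.
\end{equation}

Let $Y=Ka_j+B$, so that $K[\|\xi_j\|]_j+\sqrt2\,b\le Y$. By~\eqref{eq:growth} we also have $[\|F_j(\xi_j)\|]_j\le Y$. Define $\zeta=x_{j+1}-\one_{V_{j+1}}Ms_j$. By~\eqref{eq:omas} and Assumption~\ref{ass:closed}, $\zeta$ agrees with $F_j(\xi_j)$ on $V_{j+1}\setminus A_j$. Moreover $\zeta=\xi_{j+1}+\one_{V_{j+1}}\delta$, where $\delta=s_{j+1}-Ms_j\in\cZ$. The two summands are orthogonal, so $\|\delta\|\sqrt{n_{j+1}}\le\|\zeta\|$. Now write
\begin{equation}\label{eq:three}
\xi_{j+1}-F_k(\xi_j)=\big(F_j(\xi_j)-F_k(\xi_j)\big)+\big(\zeta-F_j(\xi_j)\big)-\one_{V_{j+1}}\delta .
\end{equation}

The vector $\xi_j$ is $\cF_j$-measurable. By~\eqref{eq:local} and Lemma~\ref{lem:thin}, the first term of~\eqref{eq:three} contributes at most $w_tY+Ut$ to the left side of~\eqref{eq:defect}.

The second term is supported on $A_j\cup(V_j\setminus V_{j+1})\subseteq S_j$, and its norm is at most $\|\zeta|_{A_j}\|+\|F_j(\xi_j)|_{S_j}\|$. By~\eqref{eq:join} and Lemma~\ref{lem:thin}, it contributes at most $2w_tY$.

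For the third term, $|\one_{V_{j+1}}\delta|_k\le\|\delta\|\sqrt{|V_k\setminus V_{j+1}|}$, and $V_k\setminus V_{j+1}\subseteq S_{j+1}\cup\dots\cup S_{k-1}$. Since $\delta$ is $\cF_{j+1}$-measurable, Lemma~\ref{lem:thin} bounds its contribution by $\beta^{-(t-1)}\sqrt{2\rho(t-1)}\,[\|\zeta\|]_{j+1}$. From $\|\zeta\|^2\le\|F_j(\xi_j)\|^2+\|\zeta|_{A_j}\|^2$ we get $[\|\zeta\|]_{j+1}\le\beta^{-1}\sqrt{1+\rho}\,Y$. Thus the third term contributes at most $2w_tY$, and~\eqref{eq:defect} follows.

\textbf{Step 2:} The initial point of interest satisfies
\begin{equation}\label{eq:defect0}
\big[\,|x_0^e-F_k(x_0^e)|_k\big]_k\le5w_kB+Uk.
\end{equation}

Indeed, $F_0(x_0^e)=x_0^e+\one_{V_0}\delta_0$ for an $\cF_0$-measurable $\delta_0\in\cZ$, and orthogonality gives $\|\delta_0\|\sqrt{n_0}\le\|F_0(x_0^e)\|\le B\sqrt{n_0}$. Hence
$$x_0^e-F_k(x_0^e)=\big(F_0(x_0^e)-F_k(x_0^e)\big)-\one_{V_0}\delta_0.$$
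As in Step~1, these two terms contribute at most $w_kB+Uk$ and $\sqrt2\,w_kB$.

\textbf{Step 3:} We derive a recursive inequality for $a_k$. Consider the chain
$$\xi_k,\ F_k(\xi_{k-1}),\ F_k^2(\xi_{k-2}),\ \dots,\ F_k^k(\xi_0),\ F_k^k(x_0^e),\ F_k^{k+1}(x_0^e),\ \dots$$
which converges to $x_k^e$ in the seminorm $|\cdot|_k$. Applying Assumption~\ref{ass:closed} to consecutive terms gives, for every realization,
\begin{align*}
|\xi_k-x_k^e|_k\le{}&\sum_{t=1}^kC\gamma^{t-1}|\xi_{k-t+1}-F_k(\xi_{k-t})|_k+C\gamma^k\|\xi_0-x_0^e\|\\
&+\sum_{t>k}C\gamma^{t-1}|x_0^e-F_k(x_0^e)|_k .
\end{align*}
Put $\theta=\gamma/\beta$ and $c_t=5C\gamma^{t-1}w_t=5C\beta^{-1}\sqrt{\rho t}\,\theta^{t-1}$. We apply $[\,\cdot\,]_k$, use~\eqref{eq:defect} and~\eqref{eq:defect0}, and note that $w_k\le w_t$ for $t>k$. This yields
\begin{equation}\label{eq:renewal}
a_k\le C\theta^ka_0+K\sum_{t=1}^kc_ta_{k-t}+B\sum_{t\ge1}c_t+\frac{CU}{(1-\gamma)^2}.
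\end{equation}

\textbf{Step 4:} We solve~\eqref{eq:renewal}. By the Cauchy--Schwarz inequality, $\sum_{t\ge1}\sqrt t\,r^{t-1}\le(1-r)^{-3/2}$ for $0\le r<1$. Since $\beta(1-\theta)^{3/2}\ge(\beta-\gamma)^{3/2}$, we obtain
$$\sum_{t\ge1}c_t\le\frac{5C\sqrt\rho}{(\beta-\gamma)^{3/2}}\le\frac1{6K},\qquad
\sum_{t\ge1}c_t\bar\theta^{-t}\le\frac{5C\sqrt\rho\;\bar\theta^{1/2}}{\beta(\bar\theta-\theta)^{3/2}}\le\frac{2^{3/2}}{6K}<\frac1{2K}.$$
In particular, the last two terms of~\eqref{eq:renewal} add up to at most $5R/6$. The claimed bound holds at time $0$. If it holds at all times before $k$, then
$$a_k\le C\bar\theta^ka_0+\tfrac12\cdot2C\bar\theta^ka_0+\tfrac16R+\tfrac56R=2C\bar\theta^ka_0+R,$$
which completes the induction.
\end{IEEEproof}

For linear maps, closed stability is also necessary for a conclusion of this kind. A constant composition is an admissible churn process for every $\rho$. For that process, with $b=U=\Pi=0$, the conclusion is the estimate of Assumption~\ref{ass:closed} with constants $2C$ and $\bar\theta$.

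\subsection{Stability under stationary replacements}

A more regular churn allows a larger rate. Fix a set $V$ of $n$ labels and a probability distribution $\mu$ with full support on a finite set of \emph{types}. The composition is a vector of types $\sigma=(\sigma^v)_{v\in V}$.

\begin{definition}[Stationary replacements]
The initial types are independent with law $\mu$. At each step, each agent is replaced with probability $\rho$, independently of the other agents and of the past. A newcomer draws an independent type from $\mu$ and starts from the zero state.
\end{definition}

One type may stand for an absent agent, so the active population may vary. We consider linear closed maps $F_k(x)=H(\sigma_k)x$, and call $H$ \emph{$d$-local} if each of its entries is a sum of functions that depend on at most $d$ types each. For example, the Laplacian of the subgraph of present agents is $2$-local, whatever the degrees.

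\begin{theorem}[Stability under stationary replacements]\label{thm:stationary}
Let $H$ be $d$-local, and let $C\ge1$ and $\gamma\in(0,1)$ be such that $\|H(\sigma)^t\|\le C\gamma^t$ for all $\sigma$ and $t$. Under stationary replacements with
$$\rho\le\frac{(1-\gamma)^2}{8(d+1)C^2},$$
every $\cF_0$-measurable initial state with $\|x_0\|\le1$ satisfies $\E\|x_k\|^2\le2C^2\sqrt{nm}\,\gamma^k$ for all $k$.
\end{theorem}

\begin{IEEEproof}
\textbf{Step 1:} We write the dynamics of the second moments. Let $Q_k(\sigma)=\E[x_kx_k^\top\mid\sigma_k=\sigma]$. We view $Q_k$ as an element of the Hilbert space of matrix-valued functions with norm $\|Q\|^2=\E_{\sigma\sim\mu^V}\|Q(\sigma)\|_{\rm F}^2$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. Every $\sigma_k$ has law $\mu^V$, so
\begin{equation}\label{eq:trace}
\|Q_0\|\le1,\qquad \E\|x_k\|^2=\E\operatorname{tr}Q_k(\sigma_k)\le\sqrt{nm}\,\|Q_k\|.
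\end{equation}
For $S\subseteq V$, let $\E_S$ average over the types in $S$, and let $Z_S$ be the projection that sets the states in $S$ to zero. Define
$$(\cA Q)(\sigma)=H(\sigma)Q(\sigma)H(\sigma)^\top,\qquad \cN Q=\sum_{S\subseteq V}\rho^{|S|}(1-\rho)^{n-|S|}Z_S(\E_SQ)Z_S.$$
The replaced set is independent of $\sigma_{k+1}$. Given both, $\sigma_k$ agrees with $\sigma_{k+1}$ outside that set and has independent types of law $\mu$ inside it. Given $\sigma_k$, the state $x_k$ is independent of the replacements. Hence $Q_{k+1}=\cN\cA Q_k$. Closed stability gives $\|\cA^t\|\le C^2\gamma^{2t}$.

\textbf{Step 2:} We diagonalize $\cN$. Take an orthonormal basis of $L^2(\mu)$ that contains the constant $1$, and form the product basis of $L^2(\mu^V)$. For a product function $\phi$, let $I$ be the set of agents with a nonconstant factor. Multiplying $\phi$ by a matrix unit whose row belongs to agent $v$ and whose column belongs to agent $w$, we obtain an orthonormal basis of our Hilbert space.

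The map $Q\mapsto Z_S(\E_SQ)Z_S$ fixes such a basis element if $S$ avoids $I\cup\{v,w\}$, and annihilates it otherwise. Therefore $\cN=e^{-\eta\cD}$, where $\cD$ is diagonal with entries $|I\cup\{v,w\}|$ and $\eta=-\ln(1-\rho)\le2\rho$.

\textbf{Step 3:} We show that $\cN$ nearly commutes with $\cA^t$. The operator $\cA^t$ combines the entries of $Q(\sigma)$ with coefficients that are sums of functions of at most $2dt$ types each. Multiplication by such a function changes $|I|$ by at most $2dt$. Thus $\cA^t$ only connects basis elements whose $\cD$-values differ by at most $2dt+2\le2(d+1)t$, for $t\ge1$.

For unit vectors $Q,Q'$ in the complexified space, the function
$$p(\varphi)=\langle Q',e^{i\varphi\cD}\cA^te^{-i\varphi\cD}Q\rangle$$
is therefore a trigonometric polynomial of degree at most $2(d+1)t$, and it is bounded by $\|\cA^t\|$. Bernstein's inequality~\cite{Zyg} states that $\sup|p'|\le N\sup|p|$ for trigonometric polynomials of degree at most $N$. At $\varphi=0$ it gives $\|\cD\cA^t-\cA^t\cD\|\le2(d+1)t\|\cA^t\|$. Since $\cD\ge0$ and
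$$\cN\cA^t-\cA^t\cN=-\int_0^\eta e^{-r\cD}(\cD\cA^t-\cA^t\cD)e^{-(\eta-r)\cD}\,dr,$$
we conclude that
\begin{equation}\label{eq:comm}
\|\cN\cA^t-\cA^t\cN\|\le4\rho(d+1)C^2t\gamma^{2t}\le\tfrac12(1-\gamma)^2t\gamma^{2t}.
\end{equation}

\textbf{Step 4:} We use the telescoping identity
$$(\cN\cA)^k=\cA^k\cN^k+\sum_{t=1}^k(\cN\cA)^{k-t}(\cN\cA^t-\cA^t\cN)\cN^{t-1}.$$
Suppose that $\|(\cN\cA)^j\|\le2C^2\gamma^j$ for all $j<k$. Then~\eqref{eq:comm} and $\|\cN\|\le1$ give
$$\|(\cN\cA)^k\|\le C^2\gamma^{2k}+C^2\gamma^k(1-\gamma)^2\sum_{t\ge1}t\gamma^t\le2C^2\gamma^k.$$
By induction this holds for all $k$, and~\eqref{eq:trace} concludes the proof.
\end{IEEEproof}

\section{Application: Open Proportional-Integral Dynamic Consensus}\label{sec:application}

We first treat general linear Laplacian protocols. Their closed maps are
\begin{equation}\label{eq:lap}
F_k(x)=(I\otimes H_0+\eps L_k\otimes H_1)x+u_k,\qquad u_k\in X^{V_k},
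\end{equation}
with $\eps\in(0,1/2]$. Let $\cZ$ be an $H_0$-invariant subspace, $M$ the restriction of $H_0$ to $\cZ$, and $P$ the orthogonal projection onto $\cZ$. A newcomer with sponsor $w$ starts within distance $u_{\max}$ of $H_0Px^w_k$. If $\cZ=\{0\}$, no sponsor is needed.

\begin{theorem}[Stability of open Laplacian protocols]\label{thm:lap}
Consider~\eqref{eq:lap} with this join rule, under Assumption~\ref{ass:graph}. Suppose that the map induced by $H_0$ on $\real^m/\cZ$ is Schur stable, and that $H_0+\nu H_1$ is Schur stable for all $\nu\in[\eps\lambda,1]$. Then there are $\beta<1$, $\rho_0>0$ and $c$, depending only on $H_0,H_1,\cZ,\eps,\lambda$, with the following property. If the OMAS has shrinking factor $\beta$ and churn rate $\rho\le\rho_0$, then it is mean-square open stable with radius $c\,(u_{\max}\sqrt\rho+U)$.
\end{theorem}

\begin{IEEEproof}
\textbf{Step 1:} We verify Assumption~\ref{ass:closed}. The shift property follows from $L_k\one=0$. In an orthonormal eigenbasis of $L_k$, the linear part of $F_k$ is block diagonal. The block along $\one$ is $H_0$, and on it $|\cdot|_k$ is the norm of $\real^m/\cZ$. The other blocks are $H_0+\nu H_1$ with $\nu\in[\eps\lambda,1]$, because $\|L_k\|\le2\Delta$. By compactness, some $\gamma<1$ strictly exceeds the spectral radii of all these matrices and of the induced map. Cauchy's formula on the circle of radius $\gamma$ then gives a uniform $C$.

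\textbf{Step 2:} We verify Assumption~\ref{ass:local} with $K=1+\sqrt\Delta\,\|H_0\|+\|H_1\|$ and $b=2u_{\max}$. Inequality~\eqref{eq:growth} is immediate.

In~\eqref{eq:local}, the terms with $H_0$ cancel on $V_k$. The zero-padded matrix $\eps(L_k-L_j)$ is supported on $S\times S$. Its norm is at most $1$, as it is a difference of two positive semidefinite matrices of norm at most $1$. The inputs differ by at most $2u_{\max}$ on $S$, and by at most $U(k-j)$ elsewhere. This proves~\eqref{eq:local}.

Finally, $H_0Px_j^w-Ms_j=H_0P\xi_j^w$, and each sponsor $w\in S_j$ serves at most $\Delta$ newcomers. This proves~\eqref{eq:join}.

\textbf{Step 3:} Apply Theorem~\ref{thm:main} with $\beta=(1+\gamma)/2$ and $\Pi=Cb/(1-\gamma)$.
\end{IEEEproof}

The choice $\cZ=\real^m$ covers the synchronization of identical linear agents, which may be unstable. In that case $u_{\max}=U=0$ gives exponential synchronization in mean square, although the churn never stops.

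\begin{corollary}[Tracking error of the OPIDC]
Consider the OPIDC under Assumption~\ref{ass:graph} with $\lambda>0$, and let $\bar u_k$ be the average of the inputs at time $k$. There are $\beta<1$, $\rho_0>0$ and $c$, depending only on $\alpha,\eps,\lambda$, such that shrinking factor $\beta$, churn rate $\rho\le\rho_0$ and $a_0<\infty$ imply
$$\limsup_{k\to\infty}\Big(\E\,\frac{\|y_k-\bar u_k\one\|^2}{n_k}\Big)^{1/2}\le c\,(u_{\max}\sqrt\rho+U).$$
\end{corollary}

\begin{IEEEproof}
The OPIDC has the form~\eqref{eq:lap} with input $(\alpha u_k^v,0)$, with $\cZ=\{0\}\times\real$, and with
$$H_0+\nu H_1=\begin{pmatrix}1-\alpha-\nu&-\nu\\ \nu&1\end{pmatrix}.$$
The induced map on $\real^2/\cZ$ is $1-\alpha$. For $\nu\in(0,1]$, the determinant $1-\alpha-\nu+\nu^2$ lies in $(0,1)$, the trace is positive, and $1-\operatorname{tr}+\det=\nu^2>0$. Hence the matrix is Schur stable, and Theorem~\ref{thm:lap} applies.

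The point of interest is $y^e_k=\bar u_k\one$, together with the zero-sum solution of $\eps L_kz^e_k=\alpha(u_k-\bar u_k\one)$. Thus $\|y_k-\bar u_k\one\|\le|x_k-x_k^e|_k$.
\end{IEEEproof}

The order $\sqrt\rho$ cannot be improved, since newcomers can form a fraction $\rho$ of the network and start at their own inputs. The second column of the matrix above has norm $\sqrt{1+\nu^2}>1$. The OPIDC is therefore neither contractive nor paracontractive in the Euclidean sense of~\cite{FF,DBFJ}.

\section{Examples and optimality}\label{sec:examples}

\subsection{Predictable events}\label{sec:predictable}

A bound on the fraction of involved agents cannot replace the first condition of Definition~\ref{def:churn}. In~\eqref{eq:lap}, take $\eps=1/2$, no inputs, and
$$H_0+\nu H_1=1.8\begin{pmatrix}0&\nu\\1-\nu&0\end{pmatrix}.$$
The spectral radius is at most $0.9$ for all $\nu\in[0,1]$, so Theorem~\ref{thm:lap} applies with $\lambda=0$. Now take $n$ isolated agents, and let one fixed edge be present at every other step. The difference between its endpoints is multiplied every two steps by $H_0(H_0+H_1)$, which has the eigenvalue $3.24$. The network is unstable, although only a fraction $2/n$ of the agents is ever involved.

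\subsection{The cubic law is optimal}

\begin{theorem}[Optimality of the cubic law]\label{thm:cubic}
Let $\tau\ge8$ and $6\le\ell<\tau$ be integers, and set
$$C=e\,2^\ell,\qquad\gamma=1-\frac1{8\tau},\qquad\rho=2^{16}e^2\,\frac{(1-\gamma)^3}{C^2},\qquad\Lambda=3\tau+\ell+1.$$
Consider networks with types $\pm1$, in which agents are replaced independently with probability $\rho$ and newcomers start from zero. In each case below, there is such a network that satisfies Assumptions~\ref{ass:closed} and~\ref{ass:local} for all assignments of types, with $\cZ=\{0\}$, $K=2$ and $b=U=0$, and there is a deterministic $x_0\ne0$ with
\begin{equation}\label{eq:blow}
\E\|x_{j\Lambda}\|^2\ge2^{\,j-\tau^2}\|x_0\|^2 .
\end{equation}
\begin{enumerate}
\item[(a)] The network is linear and $1$-local, the types of newcomers follow a periodic schedule, and~\eqref{eq:blow} holds for all $j$.
\item[(b)] The network is nonlinear, replacements are stationary, and~\eqref{eq:blow} holds for all $j$.
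\item[(c)] The network is linear and $1$-local, replacements are stationary, and~\eqref{eq:blow} holds for all $j\le J$, where $J$ is any prescribed integer.
\end{enumerate}
\end{theorem}

The construction performs the same test at two different times and amplifies the difference between the results. In a closed network the difference is exactly zero. In an open network, a test that lasts $\tau$ steps can detect one replacement among $\tau^2$ agents. This accounts for the exponent three.

\begin{IEEEproof}
Put $\Gamma=2^\ell$, $g=\tau^2$ and $\omega=\one/\tau\in\real^g$. Then $\|\omega\|=1$, $\Lambda\le4\tau$ and $\rho=128/(\Gamma^2\tau^3)$.

\textbf{Step 1:} We define the networks. They consist of finitely many \emph{channels} $\kappa$. Each channel is run by a clique of $g$ agents and has a reference pattern $r_\kappa\in\{\pm1\}^g$. If $\sigma$ denotes the types in that clique, let
$$W_\kappa=(2\omega\omega^\top-I)\operatorname{diag}(r_\kappa^v\sigma^v),$$
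which is an orthogonal matrix. A channel has $\Lambda$ layers. Each layer holds a pair $(p_\kappa,q_\kappa)\in\real^g\times\real^g$, of which agent $v$ stores the $v$-th components.

At each time step, the content of every layer moves to the next one, and that of layer $\Lambda$ moves to layer $1$. The moves into layers $2,\dots,\Lambda$ apply, in this order:
\begin{itemize}
\item $\ell$ amplifications $(p,q)\mapsto(p+q,p+q)$;
\item $\tau$ early test steps $(p,q)\mapsto(W_\kappa p,q)$;
\item $\tau$ waiting steps $(p,q)\mapsto(p,q)$;
\item $\tau$ late test steps $(p,q)\mapsto(p,W_\kappa q)$.
\end{itemize}
The move into layer $1$ is a \emph{comparison}. It sets both vectors of channel $\kappa$ to $\frac12h_\kappa(\delta)\,\omega$, where $\delta=(p_{\kappa'}-q_{\kappa'})_{\kappa'}$ is read from layer $\Lambda$.

The three cases differ in the channels and in the map $h$. Write $r\oplus v$ for the pattern $r$ with its $v$-th sign flipped.
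\begin{itemize}
\item[(a)] The channels are $\kappa\in\integer/N\integer$, where $N\ge3$ is such that $(1-\rho)^{(N-2)\Lambda}\le1/2$. Each channel has its own clique and the reference $\one$. Set $h_\kappa(\delta)=\langle\omega,\delta_{\kappa-1}\rangle$.
\item[(b)] A single clique runs one channel for each reference $r\in\{\pm1\}^g$. Set $h_r(\delta)=\big(\sum_v(\delta^v_{r\oplus v})^2\big)^{1/2}$.
\item[(c)] A single clique runs one channel for each word $(v_1,\dots,v_i)$ of agents with $0\le i\le J$, and its reference is $\one\oplus v_1\oplus\dots\oplus v_i$. Set $h_{(\kappa,v)}(\delta)=\delta_\kappa^v$, and $h_\kappa=0$ for the empty word.
\end{itemize}
In all cases $h(0)=0$ and $h$ is $1$-Lipschitz. For (b) this holds because $(r,v)\mapsto(r\oplus v,v)$ is a bijection. Hence the comparison is $1$-Lipschitz.

\textbf{Step 2:} We verify the assumptions. Amplifications are $2$-Lipschitz, all other moves are $1$-Lipschitz, and every move maps zero to zero. Changing the types in a set $S$ changes $W_\kappa p$ by at most $2\|p|_S\|$. Distinct layers are sent to distinct layers, so Assumption~\ref{ass:local} holds with $K=2$ and $b=U=0$.

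Now fix the types. After an amplification we have $p=q$ in every channel. Both tests apply $W_\kappa^\tau$, so the next comparison returns zero. Consequently, a composition of consecutive moves either vanishes identically or contains at most $\ell$ amplifications. It always vanishes if its length is at least $2\Lambda$. Thus $F_k^t$ is $\Gamma$-Lipschitz for all $t$, and is zero for $t\ge8\tau$. Since $\gamma^t\ge1/e$ for $t<8\tau$, Assumption~\ref{ass:closed} holds.

\textbf{Step 3:} We compute the effect of one replacement. Call \emph{round} $j$ the steps from time $j\Lambda$ to time $(j+1)\Lambda$. Suppose that a round starts with $p=q=a\omega$ in layer $1$ of a channel whose reference equals the types of its clique. We call this channel \emph{active}. Suppose also that its clique sees exactly one replacement in the round, that this happens in a waiting step, and that it flips the type of agent $v$.

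The early test fixes $\omega$. The replacement turns both vectors into $\Gamma a\omega'$, where $\omega'=\omega-e_v/\tau$ and $e_v$ is the $v$-th coordinate vector. The late test applies $W^\tau$, where $W=(2\omega\omega^\top-I)(I-2e_ve_v^\top)$ is Grover's iteration~\cite{Grover}. On the plane spanned by $e_v$ and $\omega$, this product of two reflections is a rotation by $2\varphi$, with $\sin\varphi=1/\tau$. Therefore
$$\langle\omega,W^\tau\omega\rangle=\cos(2\tau\varphi),\qquad (W^\tau\omega)^v=\sin((2\tau+1)\varphi).$$
For $\tau\ge8$ both angles lie in $[2,3\pi/4]$, so the cosine is negative and the sine is at least $1/\sqrt2$. The comparison reads $\delta_\kappa=\Gamma a(\omega'-W^\tau\omega')$. Since $\|\omega'-\omega\|=1/\tau$ and $\omega'$ vanishes at $v$,
\begin{align*}
|\langle\omega,\delta_\kappa\rangle|&\ge\Gamma|a|\,(1-\tau^{-2}-\tau^{-1})\ge\Gamma|a|/2,\\
|\delta_\kappa^v|&\ge\Gamma|a|\,(2^{-1/2}-\tau^{-1})\ge\Gamma|a|/2.
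\end{align*}
So the comparison produces $p=q=a'\omega$ with $|a'|\ge\Gamma|a|/4$ in channel $\kappa+1$ in case (a), in channel $r_\kappa\oplus v$ in case (b), and in channel $(\kappa,v)$ in case (c).

\textbf{Step 4:} We repeat this event. Let $x_0$ consist of $p=q=\omega$ in layer $1$ of a single channel: channel $0$ in case (a), channel $\one$ in case (b), and the empty word in case (c).

In cases (b) and (c), let $\mu$ be uniform. With probability $2^{-g}$ all initial types are $+1$, and the initial channel is then active. Given the past, the event of Step~3 occurs in a round with probability
$$\tfrac12\,g\tau\rho\,(1-\rho)^{g\Lambda-1}\ge\tfrac12\tau^3\rho\,(1-8\tau^3\rho)\ge32/\Gamma^2.$$
On this event, the reference of the receiving channel equals the new types, so that channel is active in the next round.

In case (a), all initial types are $+1$. A newcomer has type $-1$ if it enters clique $j\bmod N$ in a waiting step of round $j$, and type $+1$ otherwise. Let $\mathcal E_j$ be the event that both of the following hold:
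\begin{itemize}
\item cliques $j$ and $j+1$ see exactly one replacement in round $j$, and it occurs in clique $j$ in a waiting step;
\item the same label is replaced again in one of the rounds $j+1,\dots,j+N-2$.
\end{itemize}
These events depend on disjoint sets of replacement indicators, so they are independent. Each has probability at least $\frac12g\tau\rho(1-\rho)^{2g\Lambda}\ge32/\Gamma^2$. On $\mathcal E_0\cap\dots\cap\mathcal E_{j-1}$, clique $j$ starts round $j$ with all types equal to $+1$, so its channel is active.

In every case, each further round multiplies the squared amplitude by at least $\Gamma^2/16$, and the probability of the event by at least $32/\Gamma^2$. The product of these factors is $2$, which proves~\eqref{eq:blow}.
\end{IEEEproof}

These networks have $\beta=1$ and $x_k^e=0$. Hence~\eqref{eq:threshold} is optimal for $K=2$ up to an absolute factor, jointly in $C$ and $\gamma$ over the stated range. For large $\tau$, the rate $\rho$ lies below the threshold of Theorem~\ref{thm:stationary}. The three cases then show that this theorem needs stationarity, that it needs linearity, and that its factor $\sqrt{nm}$ cannot be replaced by a function of $C$, $\gamma$ and $d$.

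The agents in these examples have many state variables. Splitting each of them into scalar agents that are replaced together preserves the hypotheses of Theorem~\ref{thm:main}, other than~\eqref{eq:threshold}. The cubic law is therefore optimal for scalar agents too.

The growth in~\eqref{eq:blow} is also typical behavior in large networks. A union of many independent copies has the same constants. By the law of large numbers, its normalized squared distance at any fixed time concentrates around the expectation.

\subsection{The quadratic law is optimal}

\begin{theorem}[Optimality of the quadratic law]\label{thm:square}
Let $\tau\ge2$ be an integer and $\Gamma\ge8$, and set $C=e\Gamma$ and $\gamma=1-1/(4\tau)$. There is a $1$-local linear network on a directed cycle, with $m=4$, such that $\|H(\sigma)^t\|\le C\gamma^t$ for all $\sigma$ and $t$, and such that stationary replacements with $\rho=2^8e^2(1-\gamma)^2/C^2$ give $\E\|x_{2\tau j}\|^2\ge2^j\|x_0\|^2$ for some $x_0\neq0$ and all $j$.
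\end{theorem}

\begin{IEEEproof}
Take agents $0,\dots,\tau-1$ with uniform types $\pm1$. For $0\le i<2\tau$, agent $i\bmod\tau$ stores a pair of scalars $(p_i,q_i)$. The update is
\begin{align*}
(p_{i+1},q_{i+1})&\leftarrow(p_i,\ \sigma^{i\bmod\tau}q_i),\qquad 0\le i<2\tau-1,\\
p_0,\ q_0&\leftarrow\tfrac\Gamma2\,(p_{2\tau-1}-\sigma^{\tau-1}q_{2\tau-1}).
\end{align*}
The last move has norm $\Gamma$, and the others are isometries. For fixed types, a lap of $2\tau$ moves applies every sign twice, so it sends a pair with $p_0=q_0$ to zero. Hence $\|H(\sigma)^t\|\le\Gamma$ for all $t$, and $H(\sigma)^{4\tau}=0$. This gives the closed bound.

Start from $p_0=q_0=1$, with all other variables zero, and number the steps of each lap $0,\dots,2\tau-1$. Consider the event that the lap contains exactly one replacement, that it flips the type of some agent $v$, and that it occurs at a step $i$ with $v\le i\le\tau+v-2$. It then takes effect between the two uses of $\sigma^v$, while another agent holds the nonzero pair. On this event the lap multiplies the state by $\Gamma$.

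Since $\rho=16/(\Gamma^2\tau^2)$, the conditional probability of the event given the past is
$$\tfrac12\tau(\tau-1)\rho(1-\rho)^{2\tau^2-1}\ge\tfrac14\tau^2\rho\,(1-2\tau^2\rho)\ge2/\Gamma^2.$$
Requiring it in $j$ consecutive laps proves the claim.
\end{IEEEproof}

\section{Conclusions}\label{sec:conclusions}

We have shown that uniform incremental exponential stability of the closed compositions carries over to the open network, in mean square, when events are local and random and the population does not shrink too fast. The relevant quantity is the churn rate per agent, rather than the time between events. In the worst case over the systems considered, the tolerable rate is cubic in the stability margin. It is quadratic for local linear networks under stationary replacements, if the overshoot may depend on the dimension.

Some questions remain open. The absolute constants in our upper and lower bounds are far apart. Our examples are designed to be fragile, and specific protocols such as the OPIDC may tolerate more churn. We also do not know whether the overshoot in Theorem~\ref{thm:stationary} can be bounded independently of $n$ when the degrees and $m$ are fixed.

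\end{document}
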